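# A short proof of a corrected mean integrated squared error expansion for wavelet estimators with long memory data

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Xiao (2007) stated an expansion for the mean integrated squared error (MISE) of a hard-threshold wavelet regression estimator when the errors are a square integrable function of a long memory Gaussian sequence. We show that the statement is false in that generality and give a short proof of a corrected one. For a smooth regression function, and under their conditions on the smoothing parameters, the expansion holds for all errors of a given Hermite rank if and only if the number of estimated coefficients, divided by the sample size, is at most of the order of the rate in the expansion. This restriction is unnecessary for Gaussian errors and for polynomial transformations of low degree, and it can be relaxed when the errors have enough moments. The same proof covers piecewise smooth functions, provided that the finest level is fine enough and the thresholds are not too large.

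**Keywords** Mean integrated squared error · Wavelet thresholding · Long-range dependence · Hermite rank · Hypercontractivity

## 1 Introduction

We study the fixed-design model

$$Y_k=g(x_k)+\varepsilon_k,\qquad x_k=k/n,\quad 1\le k\le n, \tag{1}$$

in which $g$ is unknown and $\varepsilon_k=G(\xi_k)$. Here $\{\xi_k\}$ is a stationary Gaussian sequence whose correlations decay like $k^{-\alpha}$, and $G$ is a square integrable function of Hermite rank $m$ with $m\alpha<1$. The errors then have long memory but need not be Gaussian.

Kernel estimation under long memory was studied by Hall and Hart (1990). Wang (1996) and Johnstone and Silverman (1997) obtained minimax rates for wavelet thresholding with long memory Gaussian noise. For independent data, Hall and Patil (1995, 1996) found MISE formulae for a fixed target function. Li and Xiao (2007, Theorems 3.1 and 3.2) stated the corresponding formula for (1), for smooth and for piecewise smooth $g$. Beran and Shumeyko (2012) later optimized the smoothing parameters in the Gaussian case. We know of no other proof for general $G$.

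Our aim is a simpler proof of the Li–Xiao expansion. Their two theorems cannot be proved exactly as printed, because they are false. At very fine levels a single large error can carry a coefficient over the threshold, and for lognormal errors this can destroy every polynomial rate. That heavy tails limit the usable levels and thresholds is known for independent errors (Hall and Patil, 1996; Averkamp and Houdré, 2005). The piecewise smooth case also fails for a second reason: an overly large threshold can remove a coefficient needed at a singularity.

We keep the hypotheses of Li and Xiao and prove their expansion, in its original $L^1$ form, with an explicit additional remainder. For smooth $g$ this yields a necessary and sufficient condition for the expansion to hold for all $G$ of rank $m$. It also yields the printed statement for smooth $g$, with no added condition, when $G$ is a polynomial of degree at most $1/\alpha$.

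The proof rests on one inequality for a single thresholded coefficient. It reduces the analysis of all detail levels to one truncated second moment, for smooth and piecewise smooth $g$ alike. Apart from elementary properties of Hermite polynomials, the only probabilistic result we quote is Gaussian hypercontractivity. The maximal inequality, almost sure reduction principle, spectral representation and multiple Wiener–Itô integrals of the original argument are not needed.

The ingredients have precedents. Deterministic bounds for thresholding are standard; see Delyon and Juditsky (1996). Reduction to the first Hermite term is due to Taqqu (1975). Separating the long memory Hermite terms from a short memory remainder is also a familiar device; see, for example, Ben Hariz (2026). Identity (17) below is the four-vertex case of the diagram formula, which Li and Xiao used in the form given by Fox and Taqqu (1985).

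Section 2 fixes the notation, Sect. 3 states the results, and Sect. 4 proves them. The letters $c$ and $C$ stand for positive constants, not always the same, that do not depend on $n$ or on the coefficient considered.

## 2 Notations and estimators

Let $\phi,\psi$ be father and mother wavelets, with $\int y^l\psi(y)\,dy=0$ for $0\le l<r$, where $r\ge1$. Put $\kappa=(r!)^{-1}\int y^r\psi(y)\,dy$. For an integer $p$ let $p_i=p2^i$. We use an orthonormal basis

$$\{\phi_j:0\le j<p\}\cup\{\psi_{ij}:i\ge0,\ 0\le j<p_i\}$$

of $L^2[0,1]$, extended by zero outside $[0,1]$, with the following properties.

- Each basis function has the form $P^{1/2}f(Px-j)$, where its *resolution* $P$ is $p$ for $\phi_j$ and $p_i$ for $\psi_{ij}$.
- The profile $f$ belongs to a fixed finite family of bounded functions. Each vanishes outside $(-L,L)$ and is Hölder continuous with exponent $1/2$ on each of finitely many intervals that partition the line.
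- For *interior* indices, $L\le j\le P-L$, the profile of $\phi_j$ is $\phi$ and that of $\psi_{ij}$ is $\psi$.
- Every $\psi_{ij}$ is orthogonal to the polynomials of degree less than $r$.

This includes the convention of Li and Xiao, who take the supports in $[0,1]$. It also includes the Haar basis and the boundary-corrected bases of Cohen, Daubechies and Vial (1993), for which $p$ is a power of two.

Write $b_j=\int g\phi_j$ and $b_{ij}=\int g\psi_{ij}$, and let

$$\hat b_j=\frac1n\sum_{k=1}^nY_k\phi_j(x_k),\qquad \hat b_{ij}=\frac1n\sum_{k=1}^nY_k\psi_{ij}(x_k).$$

Given an integer $q$ and thresholds $\delta_i$, the estimator is

$$\hat g=\sum_j\hat b_j\phi_j+\sum_{i,j}\tilde b_{ij}\psi_{ij},\qquad
\tilde b_{ij}=\begin{cases}\hat b_{ij}\,I(|\hat b_{ij}|>\delta_i),&i<q,\\ 0,&i\ge q.\end{cases} \tag{2}$$

It uses $p_q$ empirical coefficients in all.

We call $g$ *piecewise smooth* if finitely many break points divide $(0,1)$ into open intervals on each of which $g^{(r)}$ exists and is continuous and bounded. Jumps of $g$ are allowed at the break points. We call $g$ *smooth* if there are no break points.

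The sequence $\{\xi_k\}$ is stationary and Gaussian with standard normal marginals, and

$$\rho(k)=E\xi_1\xi_{1+k}\sim C_0k^{-\alpha}\quad(k\to\infty),\qquad C_0>0,\quad 0<\alpha<1.$$

Thus $|\rho(k)|\le C(1+|k|)^{-\alpha}$. Also $\bar\rho=\sup_{k\ne0}|\rho(k)|<1$, since $|\rho(k)|=1$ would force $|\rho(lk)|=1$ for all $l$.

The Hermite polynomials are defined by $e^{zx-z^2/2}=\sum_lH_l(x)z^l/l!$. They form an orthogonal basis for the norm $\|F\|^2=EF(\xi_1)^2$, and

$$EH_l(\xi_k)H_{l'}(\xi_{k'})=I(l=l')\,l!\,\rho(k-k')^l.$$

A function $F$ has *rank at least $d$* if it is orthogonal to $H_0,\dots,H_{d-1}$. In that case

$$|EF(\xi_k)F(\xi_{k'})|\le\|F\|^2|\rho(k-k')|^d. \tag{3}$$

We assume throughout that

$$G=\sum_{l\ge m}\frac{J(l)}{l!}H_l,\qquad\|G\|<\infty,\quad J(m)\ne0,\quad m\ge1,\quad\gamma:=m\alpha<1.$$

Write $\|S\|_s=(E|S|^s)^{1/s}$. Hypercontractivity (Nelson, 1973; Janson, 1997, Chap. 5) states that every finite linear combination $S$ of the variables $H_l(\xi_k)$, with $l$ fixed, satisfies

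$$\|S\|_s\le(s-1)^{l/2}\|S\|_2,\qquad s\ge2. \tag{4}$$

## 3 Main results

The smoothing parameters depend on $n$ and satisfy the condition of Li and Xiao:

**(SP)** $p\to\infty$, $q\to\infty$ and, uniformly in $0\le i<q$,

$$p_i\delta_i^2\to0,\qquad p_i^{2r+1}\delta_i^2\to\infty,\qquad \delta_i^2\ge c_1(\ln n)^{m+1}p_i^{-1}(p_i/n)^\gamma. \tag{5}$$

They specify the constant $c_1$; here it may be any positive number. Define

$$R_n=(p/n)^\gamma+p^{-2r},\qquad C_2=\frac{C_0^mJ(m)^2}{m!}\iint|x-y|^{-\gamma}\phi(x)\phi(y)\,dx\,dy,$$

$$D_n=E\left|\int(\hat g-g)^2-C_2(p/n)^\gamma-\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int(g^{(r)})^2\right|.$$

We have corrected evident misprints: their constant has $C_0$ and $|x-y|^{\gamma}$ in place of $C_0^m$ and $|x-y|^{-\gamma}$, and their (SP) omits $i=0$. The expansion in question is

$$D_n=o(R_n). \tag{6}$$

We consider three alternative conditions.

- **(A)** $p_q/n=O(R_n)$.
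- **(B)** $G$ is a polynomial of degree at most $1/\alpha$.
- **(C)** For some $\theta\in(0,1)$ and some even integer $s\ge4/\{\theta(1-\gamma)\}$, we have $p_q\le n^{1-\theta}$ and $E|\varepsilon_1|^{2s}<\infty$.

**Theorem 3.1** *If $g$ is smooth and (SP) holds, then*

$$D_n=o(R_n+p_q/n).$$

*If, in addition, one of (A), (B), (C) holds, then (6) holds.*

**Theorem 3.2** *If $g$ is piecewise smooth and (SP) holds, then*

$$D_n=o(R_n+p_q/n)+O\Big(p_q^{-1}+\sum_{i<q}\delta_i^2\Big),$$

*and the term $p_q/n$ may be omitted under any of (A), (B), (C). In particular, (6) holds under any of these three conditions provided that*

$$p_q^{2r+\gamma}n^{-2r\gamma}\to\infty \tag{7}$$

*and*

$$\sum_{i<q}\delta_i^2=o(R_n). \tag{8}$$

*Condition (8) is automatic if the thresholds are at most a constant multiple of the smallest ones allowed by the last inequality in (5).*

Li and Xiao assert (6) under (SP) alone for smooth $g$, and under (SP) and (7) for piecewise smooth $g$. To see why more is needed, consider

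$$p\asymp n^{\gamma/(2r+\gamma)},\qquad n/p_q\asymp(\ln n)^{(m+2)/\gamma},\qquad \delta_i^2=c_1(\ln n)^{m+1}p_i^{-1}(p_i/n)^\gamma. \tag{9}$$

Here $p_i\delta_i^2\le C/\ln n$ and $p_i^{2r+1}\delta_i^2\ge c(\ln n)^{m+1}$, so (SP) holds. Condition (7) holds too. But $R_n\asymp n^{-2r\gamma/(2r+\gamma)}$, so (A) fails.

**Theorem 3.3** *Fix the basis and the sequence $\{\xi_k\}$.*

*(i) Fix $m$, a smooth $g$ and parameters satisfying (SP). If (6) holds for every $G$ of rank $m$ with $J(m)=m!$, then (A) holds.*

*(ii) Let $g$ be smooth and $G(x)=e^x-e^{1/2}$, so that $m=1$. With the parameters (9),*

$$E\int(\hat g-g)^2\ge\exp\{-C(\ln\ln n)^2\}$$

*for large $n$. Hence (6) fails, although all moments of the errors are finite.*

*(iii) Let $r\ge2$ and $G(x)=x$, and suppose that the basis is available whenever $p$ is a large power of two. Then (6) fails for some continuous piecewise linear $g$ and some parameters satisfying (SP) and (7).*

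*Remark 3.1* By Theorems 3.1 and 3.3(i), for smooth $g$ and under (SP), condition (A) is necessary and sufficient for (6) to hold for all $G$ of rank $m$. Condition (B) covers $G=H_m$, and so Gaussian errors. Condition (C) is compatible with (7) for all $r$ and $\gamma$ when the errors have enough moments. We do not decide every individual case outside (A)–(C), for example a bounded $G$ with the parameters (9).

*Remark 3.2* The error in the original proof of Theorem 3.1 is the variance bound that follows display (67) of Li and Xiao (2007). It asserts that the contribution of the Hermite terms of order at least $m+\tau$ to $\operatorname{var}\hat b_{ij}$ is smaller than the leading variance by a factor $n^{-\tau\eta}$, for a fixed $\eta>0$. If $G$ is not a polynomial and $\tau$ is large, the diagonal of the covariance sum dominates, and this contribution has exact order $1/n$. Summing $1/n$ over $p_q$ coefficients explains the term $p_q/n$ above.

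## 4 Proofs

Call $(i,j)$ *singular* if $[(j-L)/p_i,(j+L)/p_i]$ contains a break point of $g$, and *regular* otherwise. Each level has a bounded number of singular pairs, and there are none if $g$ is smooth. By Parseval's identity,

$$\int(\hat g-g)^2=\sum_j(\hat b_j-b_j)^2+\sum_{\rm reg}b_{ij}^2+\sum_{{\rm reg},\,i<q}\big\{(\tilde b_{ij}-b_{ij})^2-b_{ij}^2\big\}+\sum_{\rm sing}(\tilde b_{ij}-b_{ij})^2. \tag{10}$$

The first two sums give the two terms of the expansion. The other two are remainders.

For a basis function $P^{1/2}f(Px-j)$ with $P\le n$, put $N=n/P$ and

$$X(F)=\frac1N\sum_{k=1}^nf(k/N-j)F(\xi_k).$$

We write $X_j(F)$ or $X_{ij}(F)$ when the basis function matters. The corresponding empirical coefficient satisfies

$$\hat b-E\hat b=P^{-1/2}X(G). \tag{11}$$

Only a window of $O(N)$ consecutive indices $k$ contributes to $X(F)$. So (3) and (4) give, for $F$ of rank at least $d$ and for $s\ge2$,

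$$\|X(F)\|_2^2\le C_d\|F\|^2\omega_d(N),\qquad \|X(H_d)\|_s^2\le C_d\,s^d\omega_d(N), \tag{12}$$

where $C_d$ does not depend on $F$ or $s$, and

$$\omega_d(N)=\frac1N\sum_{1\le h\le N}h^{-d\alpha}\le C\begin{cases}N^{-d\alpha},&d\alpha<1,\\ N^{-1}\ln(2N),&d\alpha=1,\\ N^{-1},&d\alpha>1.\end{cases}$$

Put $N_i=n/p_i$ and $t_i=p_i^{1/2}\delta_i$. By (SP), uniformly in $i<q$,

$$c_1(\ln n)^{m+1}N_i^{-\gamma}\le t_i^2\to0,\qquad N_i\to\infty,\qquad n\delta_i^2=N_it_i^2\to\infty. \tag{13}$$

In particular $q=O(\ln n)$. Comparing $p$ with $n^{\gamma/(2r+\gamma)}$ shows that

$$R_n\ge n^{-2r\gamma/(2r+\gamma)}\ge n^{-\gamma},\qquad\text{and so}\qquad q/n=o(R_n). \tag{14}$$

In Lemmas 4.1–4.4, (SP) is assumed and $g$ is piecewise smooth.

**Lemma 4.1** *Every coefficient of resolution $P\le n$ satisfies $|E\hat b-b|\le Cn^{-1/2}$. Moreover, $|b_{ij}|\le Cp_i^{-1/2}$ for all pairs, $|b_{ij}|\le Cp_i^{-r-1/2}$ for regular pairs, and*

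$$\sum_{\rm reg}b_{ij}^2=\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int(g^{(r)})^2+o(p^{-2r}).$$

*Proof* The quantity $P^{1/2}(E\hat b-b)$ is the error of a Riemann sum of mesh $1/N$ for $y\mapsto g((y+j)/P)f(y)$. Uniformly in $P$ and $j$, this function is bounded, supported in $[-L,L]$, and Hölder continuous with exponent $1/2$ on a bounded number of pieces. The error is therefore $O(N^{-1/2})$, which is the first claim.

The bound for all pairs holds because $g$ is bounded. For a regular pair, subtract from $g$ a Taylor polynomial of degree $r-1$, which is orthogonal to $\psi_{ij}$.

Finally, fix $x\in(0,1)$ other than a break point and let $j=\lfloor p_ix\rfloor$. For large $p_i$ this index is interior and regular, and Taylor's formula at $j/p_i$ gives $p_i^{r+1/2}b_{ij}\to\kappa g^{(r)}(x)$. Square and integrate over $x$. By bounded convergence,

$$p_i^{2r}\sum_{j:\,(i,j)\ {\rm reg}}b_{ij}^2\to\kappa^2\int(g^{(r)})^2\qquad\text{as }p_i\to\infty.$$

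Since $p_i\ge p\to\infty$, the convergence is uniform in $i$, and we may sum the geometric series. □

**Lemma 4.2** *We have*

$$E\Big|\sum_j(\hat b_j-b_j)^2-C_2(p/n)^\gamma\Big|=o\big((p/n)^\gamma\big).$$

*Proof* Let $N=n/p$ and

$$V_j=N^{\gamma/2}p^{1/2}(\hat b_j-b_j),\qquad U_j=N^{\gamma/2}\frac{J(m)}{m!}X_j(H_m).$$

We must show that $p^{-1}\sum_jV_j^2\to C_2$ in $L^1$. By (11), (12) and Lemma 4.1,

$$\|U_j\|_4\le C,\qquad\|V_j-U_j\|_2^2\le CN^\gamma\{\omega_{m+1}(N)+N^{-1}\}\to0. \tag{15}$$

Hence $E|V_j^2-U_j^2|\to0$ uniformly in $j$. It suffices to show that $p^{-1}\sum_jU_j^2$ has mean tending to $C_2$ and variance tending to zero.

For interior $j$,

$$EU_j^2=\frac{J(m)^2}{m!}\,\frac1{N^2}\sum_{k,l}N^\gamma\rho(k-l)^m\,\phi(k/N-j)\,\phi(l/N-j). \tag{16}$$

Fix $\eta>0$. The terms with $|k-l|\le\eta N$ contribute $O(\eta^{1-\gamma}+N^{\gamma-1})$. In the others, $N^\gamma\rho(k-l)^m\sim C_0^m|(k-l)/N|^{-\gamma}$ uniformly, so they form a Riemann sum up to $o(1)$. Letting $N\to\infty$ and then $\eta\to0$ gives $EU_j^2\to C_2$, uniformly in interior $j$. The other indices contribute $O(1/p)$ to the average.

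For the variance, put $\rho_{ab}=\rho(k_a-k_b)$ and compare the coefficients of $(z_1z_2z_3z_4)^m$ in

$$E\prod_{a=1}^4\exp(z_a\xi_{k_a}-z_a^2/2)=\exp\Big(\sum_{a<b}z_az_b\rho_{ab}\Big).$$

This gives

$$E\prod_{a=1}^4H_m(\xi_{k_a})=\sum_{u+v+w=m}\frac{(m!)^4}{(u!\,v!\,w!)^2}(\rho_{12}\rho_{34})^u(\rho_{13}\rho_{24})^v(\rho_{14}\rho_{23})^w. \tag{17}$$

Take $k_1,k_2$ in the window of $j$ and $k_3,k_4$ in that of $j'$. In $\operatorname{cov}(U_j^2,U_{j'}^2)$ the term $u=m$ cancels against the product of the means. If $h=|j-j'|\ge4L$, the four correlations between the windows are $O((Nh)^{-\alpha})$. Therefore

$$|\operatorname{cov}(U_j^2,U_{j'}^2)|\le CN^{2\gamma}\sum_{u=0}^{m-1}\omega_u(N)^2(Nh)^{-2(m-u)\alpha}\le Ch^{-2\alpha}.$$

For $h<4L$ the covariance is bounded, by (15). The variance of the average is thus at most $Cp^{-1}\sum_{h=1}^ph^{-2\alpha}$, which tends to zero. □

The next lemma is needed only under (C). Sharper moment bounds of this kind appear in Taqqu (1977), Bardet and Surgailis (2013), Nourdin and Nualart (2020) and Milesis and Zheng (2026). We include a direct proof of the crude form that we need. It combines the splitting into residue classes, also used in the last of these papers, with the argument behind the inequality of Gebelein (1941).

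**Lemma 4.3** *Let $s\ge2$ be even. If $F$ has rank greater than $1/\alpha$ and $E|F(\xi_1)|^{2s}<\infty$, then $\|X(F)\|_s\le CN^{-(1+\gamma)/4}$ for large $N$.*

*Proof* Put $\beta=(1-\gamma)/2$. By (12), each Hermite term of $F$ contributes $O(N^{-1/2})$. After removing finitely many of them, we may assume that $F$ has rank at least $d$, where $d\alpha\beta\ge s/2$.

Split the window into residue classes modulo $\Delta=\lceil N^\beta\rceil$. Each class has $O(\nu)$ elements, where $\nu=N/\Delta$. Let $S$ be the sum of $f(k/N-j)F(\xi_k)$ over one class, and expand $ES^s$ over tuples $(k_1,\dots,k_s)$. There are $O(\nu^{s/2})$ tuples in which every index is repeated, and each contributes $O(1)$ by Hölder's inequality.

In any other tuple some index, say $k_1$, occurs once. The distinct variables in the tuple have correlations $O(\Delta^{-\alpha})$, so their covariance matrix is close to the identity. Hence

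$$E(\xi_{k_1}\mid\xi_{k_2},\dots,\xi_{k_s})=\tau\zeta,$$

with $\zeta$ standard normal and $0\le\tau\le C\Delta^{-\alpha}$. By the generating function, the conditional expectation of $H_l(\xi_{k_1})$ is $\tau^lH_l(\zeta)$. That of $F(\xi_{k_1})$ therefore has $L^2$ norm at most $\tau^d\|F\|\le CN^{-s/2}$. By the Cauchy–Schwarz inequality, these tuples contribute $O(\nu^sN^{-s/2})=O(\nu^{s/2})$ in total.

Thus $\|S\|_s\le C\nu^{1/2}$. Adding the classes gives $\|X(F)\|_s\le C(\Delta/N)^{1/2}\le CN^{-(1+\gamma)/4}$. □

**Lemma 4.4** *Let*

$$T_n=\sum_{i<q}\max_jE\big[X_{ij}(G)^2I(|X_{ij}(G)|>t_i/2)\big].$$

*Then $T_n=o(R_n+p_q/n)$. Under any of (A), (B), (C), $T_n=o(R_n)$.*

*Proof* Write

$$G=\sum_{m\le l\le1/\alpha}\frac{J(l)}{l!}H_l+F,$$

so that $F$ has rank greater than $1/\alpha$. If $W=W_1+\dots+W_K$, then looking at the largest summand gives

$$W^2I(|W|>t)\le K^2\sum_aW_a^2I(|W_a|>t/K).$$

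So we may treat each $H_l$ and $F$ separately, with the cutoff $ct_i$ for a fixed $c>0$. We drop the indices $i,j$; all estimates are uniform in them. Once $ct\le1$, every $s\ge2$ gives

$$E[X^2I(|X|>ct)]\le\big(\|X\|_s/(ct)\big)^s. \tag{18}$$

*The terms $H_l$.* Take $s=\ln n$ and $\lambda=sN^{-\alpha}$. By (13), $c_1s\lambda^m\le t^2\to0$, and so $\lambda\to0$. By (12),

$$\|X(H_m)\|_s^2\le C\lambda^m,\qquad\|X(H_l)\|_s^2\le Cs\lambda^l\quad(m<l\le1/\alpha).$$

Both bounds are $o(t^2)$. For large $n$ the right side of (18) is therefore at most $e^{-s}=1/n$. These terms contribute $O(q/n)=o(R_n)$, by (14). This settles case (B), where $F=0$.

*The remainder $F$.* Let $F_K$ be the Hermite series of $F$ truncated at degree $K$. By (12),

$$\|N^{1/2}X(F-F_K)\|_2\le C\|F-F_K\|,\qquad\|N^{1/2}X(F_K)\|_4\le C_K,$$

with $C$ independent of $K$. Since $\|F-F_K\|\to0$, the variables $NX(F)^2$ are uniformly integrable. As $Nt^2\to\infty$, it follows that

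$$E[X(F)^2I(|X(F)|>ct)]=o(1/N).$$

Because $\sum_{i<q}1/N_i\le p_q/n$, this proves the general bound, and with it case (A).

Under (C) we have $N\ge n^\theta$. Apply (18) to $X(F)$ with the $s$ of that condition. By Lemma 4.3 and (13), the right side is at most $CN^{-s(1-\gamma)/4}\le C/n$. The total is again $O(q/n)$. □

*Proof of Theorems 3.1 and 3.2* Lemmas 4.1 and 4.2 deal with the first two sums in (10).

Consider a regular pair with $i<q$. By Lemma 4.1, (5) and (13), for all large $n$,

$$|b_{ij}|\le\delta_i/4,\qquad|E\hat b_{ij}-b_{ij}|\le\delta_i/4. \tag{19}$$

Put $Z_{ij}=\hat b_{ij}-E\hat b_{ij}$. Then

$$0\le(\tilde b_{ij}-b_{ij})^2-b_{ij}^2\le4Z_{ij}^2I(|Z_{ij}|>\delta_i/2). \tag{20}$$

Indeed, if the coefficient is discarded, the middle expression is zero. If it is kept, (19) gives $|Z_{ij}|>\delta_i/2$ and $|b_{ij}|\le|\hat b_{ij}-b_{ij}|\le2|Z_{ij}|$.

By (11) and (20), the third sum in (10) is nonnegative and has expectation at most $4T_n$. Lemma 4.4 now proves Theorem 3.1, where the fourth sum is empty.

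For a singular pair with $i<q$, we have $|\tilde b_{ij}-b_{ij}|\le|\hat b_{ij}-b_{ij}|+\delta_i$. Moreover, by (11), (12) and Lemma 4.1,

$$E(\hat b_{ij}-b_{ij})^2\le Cp_i^{-1}N_i^{-\gamma}+C/n\le C\delta_i^2. \tag{21}$$

For $i\ge q$ the summand is $b_{ij}^2\le C/p_i$. The fourth sum therefore has expectation $O(p_q^{-1}+\sum_{i<q}\delta_i^2)$, which gives the bound in Theorem 3.2. Under (7), $p_q^{-1}=o(R_n)$ by (14).

Finally, suppose that the thresholds are within a constant factor of their lower bounds. Summing a geometric series gives

$$\sum_{i<q}\delta_i^2\le C(\ln n)^{m+1}p^{-1}(p/n)^\gamma.$$

Also, $p^{2r+1}\delta_0^2\to\infty$ forces $p$ to exceed a positive power of $n$. Hence (8) holds. □

*Proof of Theorem 3.3* For (i) and (ii) we use only the level $i=q-1$. Write $N=N_i$, $t=t_i$ and

$$\Phi_n(F)=\frac1{p_i}\sum_jE\big(|X_{ij}(F)|-2t\big)_+^2.$$

Since $g$ is smooth, (19) holds for all $j$. If $|Z_{ij}|>2\delta_i$, the coefficient is kept and its error is at least $|Z_{ij}|-2\delta_i$ in absolute value. Thus, for large $n$,

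$$E\int(\hat g-g)^2\ge\Phi_n(G). \tag{22}$$

We shall also use the Riemann sum limit, uniform in $j$,

$$N^{-1}\sum_kf(k/N-j)^2\to\int f^2=1. \tag{23}$$

(i) Let $\mathcal H$ be the Hilbert space of functions of rank at least $m+1$. Each $\Phi_n$ is convex, even and continuous for $\|\cdot\|$. By the hypothesis and (22),

$$\sup_n\Phi_n(H_m+F)/R_n<\infty\qquad\text{for every }F\in\mathcal H.$$

We argue as in the uniform boundedness principle. By Baire's theorem there are $G_0\in H_m+\mathcal H$, $\eta>0$ and $K<\infty$ such that $\Phi_n(G_0\pm F)\le KR_n$ for all $n$ and all $F\in\mathcal H$ with $\|F\|\le\eta$. For such $F$, convexity and evenness give

$$\Phi_n(F)\le\tfrac12\{\Phi_n(G_0+F)+\Phi_n(G_0-F)\}\le KR_n.$$

For $l\ge m$ choose $F_l$ of norm $\eta$ that vanishes on $(-\infty,l]$ and is orthogonal to $H_0,\dots,H_l$. This is possible because it imposes finitely many linear constraints in an infinite-dimensional space. Fix $n$ and let $l\to\infty$. Then $P(X_{ij}(F_l)\ne0)\to0$. By (3) and $\bar\rho<1$,

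$$EX_{ij}(F_l)^2\to\eta^2N^{-2}\sum_kf(k/N-j)^2.$$

Since $x^2\le2(|x|-2t)_+^2+8t^2I(x\ne0)$, we conclude from (23) that $2KR_n\ge(1-o(1))\eta^2/N$. As $1/N=p_q/(2n)$, this is (A).

(ii) By (23), for each $j$ there is an index $k$ with $|f(k/N-j)|\ge c$. For $x\ge0$ and $l\ne k$,

$$E(e^{\xi_l}\mid\xi_k=x)\le e^{1/2+\bar\rho x}.$$

Consequently,

$$E\big(|X_{ij}(G)|\,\big|\,\xi_k=x\big)\ge ce^x/N-Ce^{\bar\rho x}.$$

For large $n$ and $x\ge2(1-\bar\rho)^{-1}\ln N$, the right side is at least $cN-C\ge1+2t$. The conditional Jensen inequality gives

$$\Phi_n(G)\ge P\{\xi_1\ge2(1-\bar\rho)^{-1}\ln N\}\ge\exp\{-C(\ln N)^2\}.$$

Under (9), $\ln N=O(\ln\ln n)$, so the claim follows from (22).

(iii) The function $\Psi(u)=\int(y-u)_+\psi(y)\,dy$ is continuous. It is not identically zero, since $\Psi''=\psi$ almost everywhere. Choose a non-integer rational $u$ with odd denominator $a$ such that $\Psi(u)\ne0$. Put $x_*=u-\lfloor u\rfloor$ and $g(x)=(x-x_*)_+$.

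Use the parameters (9), with $p$ a power of two congruent to $1$ modulo $a$, but raise $\delta_0$ to $1/p$. Conditions (SP) and (7) remain valid, and $R_n\asymp p^{-2r}$. For large $n$, the number $j=px_*-u$ is an interior integer index, and

$$b_{0j}=p^{-3/2}\Psi(u)=o(\delta_0).$$

The first inequality in (21) gives $E(\hat b_{0j}-b_{0j})^2=O(p^{-2r-1})=o(\delta_0^2)$. So this coefficient is discarded with probability tending to one, and

$$E\int(\hat g-g)^2\ge(1-o(1))\Psi(u)^2p^{-3}.$$

Since $r\ge2$, this is not $O(R_n)$. □
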